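\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Pe}{P_{\mathrm{e}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\begin{document}
\pagestyle{plain}

\title{A Short Proof of the Instance-Based\\ Bounds for Trace Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trace reconstruction is the task of recovering a binary string $s$ of length
$n$ from $T$ independent outputs of a deletion channel. Mazooji and Shomorony
measure the hardness of an instance by its Levenshtein difficulty, the
probability that some other string of length $n$ is consistent with all the
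outputs. For a fixed deletion probability in $(0,1)$, they proved two results.
If $s$ contains linearly many consecutive copies of a block of fixed length,
the difficulty tends to one when the exponential growth rate of $T$ is below an
explicit constant. If $s$ has a fixed number of runs, each of linear length,
and the rate is above the corresponding constant, the error probability of
their Maximal Runs algorithm vanishes, and on a logarithmic scale it does so at
least as fast as the difficulty. We give a short, self-contained proof of both
results with the same constants. One union bound over the runs replaces the
exact computation and asymptotic expansions of the original analysis. The
resulting estimates hold for every string and every number of traces.
\end{abstract}

\section{Introduction}

The study of how to recover a string from several of its subsequences, or
traces, goes back to Levenshtein \cite{Lev}. In the probabilistic model of Batu
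et al.~\cite{Batu}, a trace of $s\in\{0,1\}^n$ is obtained by removing each bit
independently with probability $p$.

The usual goal is to find $s$ with high probability from few traces. For
constant $p$ and worst-case $s$, Chase proved that $\exp(\tilde O(n^{1/5}))$
traces are enough \cite{Chase}, and a recent preprint of Burudgunte, Valiant
and Wang gives a quasipolynomial bound \cite{BVW}. Such guarantees allow many
strings to remain consistent with the traces.

Mazooji and Shomorony \cite{MS} asked when, for a given $s$, the traces rule
out every other string of length $n$. They named the probability that this
fails the Levenshtein difficulty. They showed that long consecutive repeats
make the difficulty large. For strings with a fixed number of runs of linear
length, they also compared the difficulty with the error probability of an
algorithm called Maximal Runs.

Most of the work in \cite{MS} goes into this comparison. The algorithm succeeds
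when $M$ dependent events all occur, one for each run, and \cite{MS} computes
the probability of their intersection exactly. The computation conditions on
which traces lose no run, expands by inclusion--exclusion over sets of runs,
and evaluates each term with the binomial moment-generating function. An
appendix then estimates the $2^M-1$ terms and identifies the dominant ones. We
know of no other proof in the literature.

In this paper, we show that all of these steps can be dropped. The comparison
concerns logarithms of probabilities, so a union bound over the runs costs only
an additive $\log M$, while the main term is exponentially large. The
dependence between the events therefore plays no role, and it is enough to
compute probabilities for a single trace. This gives all three theorems of
\cite{MS}, with their hypotheses and conclusions unchanged.

The two combinatorial observations that we use are those of
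\cite[Lemmas~1(1) and~2]{MS}, and we prove both below. Restricting attention to
traces that retain every run is an older idea, found in Krishnamurthy et
al.~\cite[Sec.~4.1]{KMMP}, and Davies et al.~\cite[Prop.~8]{DRRS} match runs
across traces for approximate reconstruction. Our contribution is the shorter
probabilistic analysis, which uses only standard elementary inequalities.

\section{Preliminaries}

All strings are binary, and $|x|$ is the length of $x$. A {\it subsequence} of
$x$ is what remains after some of its bits are deleted, and a {\it substring}
is a block of consecutive bits. A {\it run} is a maximal nonempty substring of
equal bits. We write $A^m$ for $m$ consecutive copies of $A$, and $[M]$ for
$\{1,\dots,M\}$. Logarithms are natural.

Throughout, the deletion probability $p\in(0,1)$ is fixed. The source string
$s$ has known length $n\ge1$, and $\cT$ consists of $T\ge1$ independent traces
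of $s$. The following notions are from \cite{MS}.

\begin{defi}
The traces $\cT$ are Levenshtein sufficient for $s$ if no other string of
length $n$ has all of them as subsequences. The Levenshtein difficulty
$\cD(s,T)$ is the probability that $\cT$ is not Levenshtein sufficient.
\end{defi}

An algorithm is {\it Levenshtein efficient} for strings $\{s_n\}$, where
$|s_n|=n$, and trace counts $\{T_n\}$ if $\cD(s_n,T_n)\to0$ implies that its
error probability tends to zero.

\section{Main Results}

The first result concerns strings that contain a long repeat.

\begin{defi}
A sequence $\{s_n\}$ with $|s_n|=n$ belongs to $\cQ(r,f_n)$ if each $s_n$ has a
substring $A^m$ with $|A|=r$ and
$m\in\{\lfloor f_n\rfloor,\lceil f_n\rceil\}$. The block $A$ may depend on $n$.
\end{defi}

\begin{theorem}[{\cite[Theorems~1 and~3]{MS}}]\label{thm:lower}
Fix an integer $r\ge1$ and constants $0<\ell,a\le1$, and put
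$c^*=\ell\log\frac{1}{1-p^r}$. If $\{s_n\}\in\cQ(r,\ell n^a)$ and
$T_n=O(\exp(cn^a))$ for some $c<c^*$, then
\begin{equation}
\lim_{n\to\infty}\cD(s_n,T_n)=1.
\end{equation}
\end{theorem}

The second result concerns strings made of a few long runs.

\begin{defi}
A sequence $\{s_n\}$ with $|s_n|=n$ belongs to $\cS(M,\ell^*)$ if there are
positive constants $\ell_1,\dots,\ell_M$, with sum $1$ and maximum $\ell^*$,
such that $s_n$ has $M$ runs and its $i$th run has length
$\lfloor\ell_in\rfloor$ or $\lceil\ell_in\rceil$.
\end{defi}

Since $\cS(M,\ell^*)\subset\cQ(1,\ell^*n)$, Theorem~\ref{thm:lower} applies to
this class with $a=1$ and $c^*=\ell^*\log\frac1{1-p}$. Above that rate, the
Maximal Runs algorithm of \cite{MS}, restated as Algorithm~\ref{alg}, succeeds
with high probability. We write $\Pe(s,T)$ for the probability that its output
differs from $s$.

\begin{theorem}[{\cite[Theorem~2]{MS}}]\label{thm:alg}
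Put $c^*=\ell^*\log\frac1{1-p}$. If $\{s_n\}\in\cS(M,\ell^*)$ and
$T_n=\Omega(\exp(cn))$ for some $c>c^*$, then
\begin{align}
&\lim_{n\to\infty}\Pe(s_n,T_n)=0, \label{eq:zero}\\
&\liminf_{n\to\infty}\frac{\log\Pe(s_n,T_n)}{\log\cD(s_n,T_n)}\ge1.
\label{eq:ratio}
\end{align}
\end{theorem}

\begin{algorithm}
\caption{Maximal Runs \cite{MS}}\label{alg}
\KwData{the length $n$ and the traces $\cT$}
Let $\hat M$ be the largest number of runs in a trace, and let $S$ be the set
of traces with $\hat M$ runs\;
If two traces in $S$ begin with different bits, return the empty string\;
For each $i\in[\hat M]$, let $x_i$ be the longest of the $i$th runs of the
traces in $S$\;
Return $x_1\cdots x_{\hat M}$ if it has length $n$, and the empty string
otherwise\;
\end{algorithm}

\section{Concluding Remarks}

Our argument does not produce the exact intersection probability computed in
\cite{MS}, which the theorems do not require. It does give bounds at every
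finite length, and combining them yields the following inequality, proved in
the next section.

\begin{cor}\label{cor}
For every string $s$ with $M\ge1$ runs and every $T\ge1$,
\begin{equation}
\Pe(s,T)\le M\,\cD(s,T)^{p(1-p)^M}.
\end{equation}
\end{cor}

Thus Maximal Runs is Levenshtein efficient whenever the number of runs is
bounded, whatever the run lengths and the trace counts. For $\cS(M,\ell^*)$,
this includes the critical range $T_n=\exp((c^*+o(1))n)$, which lies between
the ranges of Theorems~\ref{thm:lower} and~\ref{thm:alg}.

\section{Proof of Main Results}

We need a lower bound on the difficulty and an upper bound on the error
probability. Both hold for all $T\ge1$ and are proved in
Section~\ref{sec:lemmas}. The first also appears in \cite{MS}, and the second
replaces the exact computation made there.

\begin{lemma}\label{lem:diff}
If $s$ has a substring $A^m$ with $|A|=r\ge1$ and $m\ge1$, then
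\[
\cD(s,T)\ge\bigl(1-(1-p^r)^m\bigr)^T.
\]
\end{lemma}

For a string $s$ with run lengths $L_1,\dots,L_M$, define
\begin{equation}\label{eq:ab}
\alpha=(1-p)^{\max_iL_i},\qquad \beta=\prod_{j=1}^M(1-p^{L_j}).
\end{equation}
For a single trace, $\alpha$ is the probability that a given longest run
survives intact, and $\beta$ is the probability that no run is entirely
deleted.

\begin{lemma}\label{lem:err}
If $s$ has $M$ runs, then
\[
\Pe(s,T)\le Me^{-\alpha\beta T}.
\]
\end{lemma}

To compare the two bounds, apply Lemma~\ref{lem:diff} to a longest run, with
$r=1$. Since $\log x\le x-1$, we get
\begin{equation}\label{eq:logD}
-\log\cD(s,T)\le T\log\frac1{1-\alpha}\le\frac{\alpha T}{1-\alpha}.
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
The repeat in $s_n$ has $m\ge\ell n^a-1$ copies. For large $n$,
Lemma~\ref{lem:diff} and Bernoulli's inequality give
\[
1-\cD(s_n,T_n)\le T_n(1-p^r)^m\le\frac{T_ne^{-c^*n^a}}{1-p^r},
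\]
which tends to zero because $c<c^*$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:alg}]
Let $\alpha,\beta,\Pe,\cD$ refer to the instance $(s_n,T_n)$. The number $M$ is
fixed and every run length tends to infinity, so $\alpha\to0$ and $\beta\to1$.
No run is longer than $\ell^*n+1$, so
\[
\alpha T_n\ge(1-p)e^{-c^*n}T_n\to\infty.
\]
Lemma~\ref{lem:err} now gives
\begin{equation}\label{eq:logP}
-\log\Pe\ge\alpha\beta T_n-\log M\to\infty,
\end{equation}
which proves \eqref{eq:zero}.

Both $\Pe$ and $\cD$ lie strictly between $0$ and $1$, since the traces may all
be empty and may all equal $s_n$. For large $n$ the lower bound in
\eqref{eq:logP} is positive, so we may divide \eqref{eq:logP} by
\eqref{eq:logD} to obtain
\[
\frac{\log\Pe}{\log\cD}\ge(1-\alpha)
\Bigl(\beta-\frac{\log M}{\alpha T_n}\Bigr)\to1.
\]
This proves \eqref{eq:ratio}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
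By \eqref{eq:logD}, $e^{-\alpha T}\le\cD(s,T)^{1-\alpha}$, so
Lemma~\ref{lem:err} gives $\Pe(s,T)\le M\,\cD(s,T)^{(1-\alpha)\beta}$. The
claim follows because $1-\alpha\ge p$, $\beta\ge(1-p)^M$ and $\cD(s,T)\le1$.
\end{IEEEproof}

\section{Proof of Lemmas~\ref{lem:diff} and~\ref{lem:err}}\label{sec:lemmas}

\subsection{Analysis of $\cD(s,T)$}

Write $s=uA^mv$ and $w=uA^{m-1}v$. A trace in which one of these $m$ copies of
$A$ is entirely deleted is a subsequence of $w$. The copies are disjoint and
the traces are independent, so all $T$ traces are of this kind with probability
$(1-(1-p^r)^m)^T$. In that case the two distinct length-$n$ strings $w0^r$ and
$w1^r$ both have every trace as a subsequence, so $\cT$ is not Levenshtein
sufficient. This proves Lemma~\ref{lem:diff}.\hfill\IEEEQED

\subsection{Analysis of $\Pe(s,T)$}

Call a trace {\it $i$-good} if it retains every bit of run $i$ and at least one
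bit of each other run. We first check that Algorithm~\ref{alg} returns $s$ if
there is an $i$-good trace for every $i\in[M]$.

Any trace is a concatenation of $M$ constant pieces, the $j$th being what
remains of run $j$. If some piece is empty, the trace has fewer than $M$ runs.
Otherwise the pieces are exactly its runs. As a good trace exists, $\hat M=M$
and $S$ consists of the traces with no empty piece. These all begin with the
first bit of $s$. The $i$th run of each is a part of the $i$th run of $s$, and
for an $i$-good trace it is the whole run. Hence $x_i$ is the $i$th run of $s$
for every $i$, and the output is $s$.

Deletions in different runs are independent, so a given trace is $i$-good with
probability
\[
(1-p)^{L_i}\prod_{j\ne i}(1-p^{L_j})\ge\alpha\beta.
\]
The traces are independent, so a union bound over $i$ gives
\begin{align*}
\Pe(s,T)&\le\sum_{i=1}^M\Pr(\text{no trace is $i$-good})\\
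&\le M(1-\alpha\beta)^T\le Me^{-\alpha\beta T}.
\end{align*}
This proves Lemma~\ref{lem:err}.\hfill\IEEEQED

\end{document}
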